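# Attributing Change Points to Transition Matrices or Error Variances in High-dimensional Vector Auto-regressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sequential procedures for vector auto-regressive (VAR) models often raise an alarm when the prediction error moves. We ask how soon one can tell whether the transition matrices or the error covariance caused the alarm. We prove that, for every Gaussian VAR model with a well-conditioned spectral density, an increase of size $\delta$ in the error covariance is imitated by a random change of the transition matrices alone, at the same lag. Over a stationary window of $\omega$ observations, the total variation error is $O(\omega\delta)$ whatever the dimension $p$. The bound carries a logarithmic factor only if the last transition matrix is nonzero and ill conditioned. Decreases cannot be imitated. Thus a fall of the error covariance by a small fraction $\delta$ can be certified from about $1+1/(p\delta^2)$ observations, while a rise needs about $1/\delta$ more. As an application, we find the exact asymptotic minimax power against changes of the transition matrices when $\omega\to\infty$ and $\omega\log^2p=o(p)$. The one-sided statistic of Tian and Safikhani attains it at every baseline.

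*Key words and phrases:* identifiability; minimax power; partial auto-correlation; spectral averaging; structural break.

## 1. INTRODUCTION

A forecasting model may start to fail because the system responds differently to shocks, or because the shocks have become larger. The first event calls for a new model, and the second only for wider prediction intervals. The distinction is central in macroeconomics (Sims and Zha, 2006), and in fixed dimension both kinds of break can be estimated jointly (Qu and Perron, 2007). Online monitoring of many series is different, because an alarm may be raised long before the new model can be estimated.

Tian and Safikhani (2024) monitor a $p$-dimensional VAR process by summing squared prediction errors over $\omega$ observations and all $p$ coordinates. Their target is a change of the transition matrices, but their statistic is a test statistic for the error variance. Their multiple change point model lets this variance move too, and they mention identifiability as an obstacle to general error covariances. This suggests a question. *When such an alarm is raised, does the window contain any further information that reveals its cause?*

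Work on high-dimensional VAR breaks has concentrated on detection and localization (Wang et al., 2019; Safikhani and Shojaie, 2022). The closest testing result is that of Enikeeva, Klopp and Rousselot (2023). They treat low-rank VAR(1) models with fixed error covariance, and show that squared jumps of smaller order than $\min(p/T,T^{-1/2})$ are undetectable from $T$ observations. In regression with independent designs, Ingster, Tsybakov and Verzelen (2010) show that the sum of squared responses is rate optimal against dense signals in high dimension, and that knowledge of the variance matters. See also Verzelen and Gassiat (2018) and, for change points, Cho and Li (2025).

The mechanism in regression is that an isotropic random coefficient vector makes the signal look like extra noise. This does not transfer to VAR models. If the transition matrix $A$ is perturbed by $\Delta$, the term $\Delta X_{t-1}$ inherits the serial dependence of $X_t$ and feeds back into it. To resemble extra white noise, a perturbation must cancel its own effect at every nonzero lag, even when $A$ is not normal.

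We show that such perturbations exist. The starting point is an identity for complex AR(1) processes of unit variance. Their auto-covariances are $b^k$. If $b$ follows the harmonic measure of a circle $|b|=r>|a|$ as seen from $a$, then $\mathrm E b^k=a^k$ for all $k\ge0$. So models with error variance $1-r^2$ average to one with the larger error variance $1-|a|^2$. This is a case of Aleksandrov's spectral averaging (see Simon, 2005), with a matrix analogue in the Poisson kernel of Mello, Pereyra and Seligman (1985). For real matrices the identity is not exact, and matching auto-covariances does not bound total variation. We handle both problems by a maximum principle on the orthogonal group.

Our contributions are a dimension-free imitation theorem, a characterization of the covariance changes that a short window can certify, and the exact minimax power for detecting changes of the transition matrices. The lower bounds hold at every baseline. They concern post-change matrices that are not required to be sparse.

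Section 2 states the model and Section 3 gives the statistics. Section 4 contains the results on attribution, Section 5 those on detection, and Section 6 concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $s_{\min}$ the least singular value, and $A'$ the transpose. For symmetric matrices, $\preceq$ is the Loewner order and $S_+$ is the positive part. TV is total variation distance, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Unless stated otherwise, $c$ and the constants in $\asymp$ depend only on the fixed numbers $h$ and $M$ below.

## 2. MODEL FORMULATION

Put $\xi_t=(X_t',\ldots,X_{t-h+1}')'$ and $A=[A_1,\ldots,A_h]$, and place the change at time zero:
$$X_t=A\xi_{t-1}+\varepsilon_t\ \ (t\le0),\qquad X_t=B\xi_{t-1}+\varepsilon_t\ \ (t>0).$$
The error covariance is $\Sigma$ before the change and $\Sigma^*$ after it. We write $\mathrm P_{B,\Sigma^*}$ and $\mathrm E_{B,\Sigma^*}$ for the law and expectation of $\mathbf X=(X_{1-h},\ldots,X_\omega)$.

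A test is a function $\psi(\mathbf X)\in[0,1]$, and it may depend on $A$ and $\Sigma$. Given $\xi_0$, earlier data are independent of the window and their law does not involve $(B,\Sigma^*)$. Our lower bounds therefore cover every sequential rule that acts by time $\omega$, with any amount of training data.

For stable $B$, let $\Gamma(B,\Sigma)$ be the stationary covariance of $\xi_t$. Fix $M\ge2$, and let $\mathcal C_M$ be the set of stable pairs $(B,\Sigma)$ with
$$\Sigma\succeq M^{-1}I,\qquad M^{-1}I\preceq\Gamma(B,\Sigma)\preceq MI.$$
The squared jump size is the excess prediction error
$$\kappa^2=\kappa^2(B,\Sigma^*)=\operatorname{tr}\{(B-A)\Gamma(B,\Sigma^*)(B-A)'\}.$$
On $\mathcal C_M$ it is within a factor $M$ of $\|B-A\|_F^2$.

We say that $\psi$ *certifies* the covariance change $\Sigma\to\Sigma^*$ with error $\alpha$ if
$$\mathrm E_{A,\Sigma^*}\psi\ge1-\alpha\quad\text{and}\quad\mathrm E_{B,\Sigma}\psi\le\alpha\ \text{ for all }B\text{ with }(B,\Sigma)\in\mathcal C_M.$$
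Such a test responds to the covariance change, but not to any change of the transition matrices alone.

## 3. ATTRIBUTION ALGORITHM

Both steps use the residuals $Y_t=X_t-A\xi_{t-1}$.

### 3.1 Step I: Prediction Error

For $H\succeq0$, let $R_H=\omega^{-1}\sum_{t=1}^\omega Y_t'HY_t$, and put $R=R_I$. The mean of $R$ is approximately $\operatorname{tr}\Sigma^*+\kappa^2$, so $R$ responds to both kinds of change.

### 3.2 Step II: Lagged Cross Products

With $n=\lfloor\omega/4\rfloor$, let
$$S_1=\frac1n\sum_{t=n+1}^{2n}Y_t\xi_{t-1}',\qquad S_2=\frac1n\sum_{t=3n+1}^{4n}Y_t\xi_{t-1}',\qquad W=\operatorname{tr}(S_1S_2').$$
This is a split-sample version of the U-statistic of Ingster et al. (2010). A large value of $R$ is attributed to the errors when $W$ is small. These statistics are standard. The issue is whether anything can decide sooner.

## 4. THEORETICAL PROPERTIES

**Assumption 1.** *The errors are independent centered Gaussian vectors, each independent of the past, and $\xi_0\sim\mathcal N(0,\Gamma_0)$ with $M^{-1}I\preceq\Gamma_0\preceq MI$.*

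**Assumption 2.** *The pre-change pair $(A,\Sigma)$ belongs to $\mathcal C_{M/2}$, and $\Gamma_0=\Gamma(A,\Sigma)$.*

Membership in these classes follows from the usual two-sided bound on the spectral density, as in Assumption 4 of Tian and Safikhani (2024). We need no sparsity or symmetry, and $\|A\|$ may exceed one. Define
$$\ell(\delta)=1+\log\Big(1+\frac{\|A_h\|^2}{\delta+s_{\min}^2(A_h)}\Big).$$
This factor is bounded when $A_h$ has bounded condition number. It equals one when $A_h=0$, that is, when the lag may increase at the change. In all cases it is at most $c\log(2+1/\delta)$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $(A,\Sigma_1)\in\mathcal C_M$ and $\Gamma=\Gamma(A,\Sigma_1)$. Let $M^{-1}I\preceq\Sigma_0\preceq\Sigma_1$ with $\|\Sigma_1-\Sigma_0\|\le\delta$, where $\delta>0$. For all $p,\omega\ge1$, there is a finitely supported distribution $\pi$ on matrices $B$ with $(B,\Sigma_0)\in\mathcal C_M$ and $\Gamma(B,\Sigma_0)=\Gamma$, such that*
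$$\mathrm{TV}\Big(\mathrm P_{A,\Sigma_1},\int\mathrm P_{B,\Sigma_0}\,\pi(dB)\Big)\le c\,\ell(\delta)\,\delta\,\big(\omega+\|\Gamma_0-\Gamma\|\sqrt{\omega p}\big).\tag{4.1}$$

For a stationary window we have $\Gamma_0=\Gamma$, and the bound does not involve $p$. In contrast, if $\Sigma_1-\Sigma_0=\delta I$, then $\mathrm P_{A,\Sigma_1}$ and $\mathrm P_{A,\Sigma_0}$ are nearly singular once $\omega p\delta^2$ is large. The second term in (4.1) accounts for the transient after an abrupt change.

The next theorem shows that the ordering $\Sigma_0\preceq\Sigma_1$ is needed, and supplies the tests that match (4.1).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For each $\alpha\in(0,1)$ there are constants $b_\alpha,c_\alpha$, depending only on $\alpha,h,M$, with the following properties.*

*(a) Let $\Sigma^*\preceq MI$ and $H=(\Sigma-\Sigma^*)_+$. If $\omega\|H\|_F^2\ge c_\alpha$, then $\mathbf 1\{R_H\le\operatorname{tr}(H\Sigma)-\|H\|_F^2/2\}$ certifies $\Sigma\to\Sigma^*$ with error $\alpha$.*

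*(b) Let $\omega\ge c_\alpha\log(2p)$ and $(B,\Sigma^*)\in\mathcal C_M$. Then $\mathrm P_{B,\Sigma^*}(W>b_\alpha p/\omega)$ is at most $\alpha$ if $B=A$, and at least $1-\alpha$ if $\kappa^2\ge c_\alpha p/\omega$.*

Together, the theorems describe what a short window can certify.

**Corollary 1.** *Under Assumptions 1 and 2, consider a sequence of problems with $\|\Sigma^*-\Sigma\|\le\delta$ and $\ell(\delta)\delta(\omega+\delta\sqrt{\omega p})\to0$. The change $\Sigma\to\Sigma^*$ can be certified with error tending to zero if and only if $\omega\|(\Sigma-\Sigma^*)_+\|_F^2\to\infty$.*

Only the part of the change that lowers the covariance enters this criterion. The situation resembles the one-sided inference of Donoho (1988).

**Corollary 2.** *Under Assumptions 1 and 2, let $0<\delta\le1/2$. Let $\omega_\pm$ be the shortest window on which $\Sigma\to(1\pm\delta)\Sigma$ can be certified with error $1/4$. Then $\omega_-\asymp1+1/(p\delta^2)$. If $p\delta^3\ell(\delta)\le1$, then*
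$$c^{-1}\Big(\frac1{p\delta^2}+\frac1{\ell(\delta)\delta}\Big)\le\omega_+\le c\Big(\frac1{p\delta^2}+\frac1\delta\Big).$$

For example, take $A=0.8I_p$, a baseline in the simulations of Tian and Safikhani (2024), and $\delta=p^{-1/2}$. A rise or a fall is detected from a bounded number of observations. The fall is certified just as quickly, but certifying the rise takes order $\sqrt p$ observations.

## 5. OPTIMALITY OF THE PREDICTION ERROR STATISTIC

Now let $\Sigma=\sigma^2I$. Given estimates $\hat A,\hat\sigma^2,\hat V$, the statistic of Tian and Safikhani (2024) is
$$\hat T=\sqrt{\frac{p\omega}{\hat V}}\Big(\frac1{p\omega}\sum_{t=1}^\omega\|X_t-\hat A\xi_{t-1}\|^2-\hat\sigma^2\Big).$$

**Assumption 3.** *The estimates are independent of $\mathbf X$, with $\|\hat A-A\|_F^2=o_p(\sqrt{p/\omega})$, $\hat\sigma^2-\sigma^2=o_p(1/\sqrt{p\omega})$ and $\hat V/(2\sigma^4)\to1$ in probability.*

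Known parameters satisfy this assumption. So do the estimates of Tian and Safikhani (2024) on an independent training sample, under the conditions of their Theorem 1, whose proof gives these rates. Define
$$\mathcal B_\theta=\{B:(B,\sigma^2I)\in\mathcal C_M,\ \kappa^2(B,\sigma^2I)\ge\theta\sigma^2\sqrt{2p/\omega}\}.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\omega\to\infty$ and $\omega\,\ell(1/p)^2=o(p)$. Fix $\theta>0$ and $\alpha\in(0,1)$.*

*(a) The test $\mathbf 1\{\hat T>z_\alpha\}$ has asymptotic level $\alpha$, and*
$$\liminf\ \inf_{B\in\mathcal B_\theta}\mathrm P_{B,\sigma^2I}(\hat T>z_\alpha)\ge\Phi(\theta-z_\alpha).$$

*(b) Every sequence of tests with $\limsup\mathrm E_{A,\sigma^2I}\psi\le\alpha$ satisfies*
$$\limsup\ \inf_{B\in\mathcal B_\theta}\mathrm E_{B,\sigma^2I}\psi\le\Phi(\theta-z_\alpha).$$

Thus discarding all lagged and cross products of the residuals costs nothing in minimax power, not even a constant. The range of $\omega$ is sharp up to the factor $\ell^2$. Indeed, if $\omega/p\to\infty$, Theorem 2(b) gives power tending to one on $\mathcal B_\theta$.

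The speed of $\hat T$ depends on the error variance staying fixed, and no other procedure avoids this dependence.

**Corollary 3.** *Under Assumptions 1 and 2, let $\ell(\delta)\delta\omega\to0$ and $p\delta/\ell(\delta)\to\infty$. Put $\Sigma^*=(1-\delta)\sigma^2I$. For every sequence of tests there are $B$ with $(B,\Sigma^*)\in\mathcal C_M$ and $\kappa^2\ge p\delta\sigma^2/2$ such that $\mathrm E_{B,\Sigma^*}\psi\le\mathrm E_{A,\sigma^2I}\psi+o(1)$.*

For bounded $\ell$ and $1\ll\kappa^2\ll\sqrt p$, detection needs a window of order $p/\kappa^4$ when the variance is fixed. It needs a window of order $p/\kappa^2$ if the variance may fall by a fraction of order $\kappa^2/p$.

## 6. CONCLUDING REMARKS

On a short window, every small increase of the error covariance can be reproduced by changing the transition matrices. This makes the prediction error an optimal detection statistic, and it also delays any certificate that the errors have grown. We have not determined whether the factor $\ell$ or the transient term in (4.1) is necessary. Sparse post-change matrices and non-Gaussian errors may allow earlier attribution, and remain to be studied.

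## A. DEFINITIONS

**Definition 1 (window covariance).** Write the model as $\xi_t=\tilde B\xi_{t-1}+\iota\varepsilon_t$, where $\tilde B$ is the companion matrix and $\iota=(I_p,0,\ldots,0)'$. Let $\mathsf L$ be the lower shift matrix of order $\omega+1$, and put $\mathcal R=(I-\mathsf L\otimes\tilde B)^{-1}$. Let $\Pi$ select $\mathbf X$ from $(\xi_0,\ldots,\xi_\omega)$.

If $\mathcal N(0,\Gamma)$ is invariant for the model, then
$$\operatorname{Cov}(\xi_t,\xi_u)=\tilde B^{t-u}\Gamma+\tilde B^t(\Gamma_0-\Gamma)(\tilde B')^u\quad\text{for }t\ge u.$$
With $\boldsymbol\Gamma=I\otimes\Gamma$ and $\mathbf J=\operatorname{diag}(\Gamma_0-\Gamma,0,\ldots,0)$, the covariance of $\mathbf X$ is therefore
$$\mathcal K=\Pi(\mathcal R\boldsymbol\Gamma+\boldsymbol\Gamma\mathcal R'-\boldsymbol\Gamma+\mathcal R\mathbf J\mathcal R')\Pi'.\tag{A.1}$$

**Definition 2 (derivatives of power).** For symmetric $E$, put $v_E(x)=(x'Ex-\operatorname{tr}E)/2$. Under the standard normal law, $v_E$ is centered and $\int v_Ev_{\tilde E}=\operatorname{tr}(E\tilde E)/2$.

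Let $\mathcal K_\eta$ be a smooth curve of covariances with eigenvalues in $[1/c,c]$. Whiten at a given point, and let $E_1,E_2$ be the first two derivatives of the curve there. The first two derivatives of the Gaussian density, divided by the density, are
$$v_{E_1}\qquad\text{and}\qquad v_{E_1}^2+v_{E_2}-x'E_1^2x+\tfrac12\operatorname{tr}E_1^2.$$
For a test $\psi$, let $\Lambda(E)$ be the derivative of $\mathrm E\psi$ when the covariance moves in direction $E$. Then $\Lambda$ is linear, and
$$|\Lambda(E)|\le c\|E\|_F,\qquad|\partial_\eta^2\,\mathrm E\psi|\le c(\|\dot{\mathcal K}_\eta\|_F^2+\|\ddot{\mathcal K}_\eta\|_F).\tag{A.2}$$

**Definition 3 (random planes).** For $m\ge2$, let $Q$ be uniform on the $m\times2$ matrices with orthonormal columns. Then $\mathrm EQQ'=2I/m$, and $\mathrm E\|Q'x\|^4\le8\|x\|^4/m^2$. If $f$ is 1-Lipschitz in Frobenius norm, then
$$\mathrm P(|f(Q)-\mathrm Ef(Q)|>r)\le2e^{-mr^2/c}\tag{A.3}$$
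with an absolute constant $c$. For $m\ge3$ this follows from concentration on $SO(m)$ (Meckes, 2019, Chapter 5), and for $m=2$ from boundedness.

Let $\mathbf Q=I_k\otimes Q$, and let $S$ be a $2k\times2k$ matrix depending on $Q$. For unit $x$, Minkowski's inequality gives $\mathrm E\|\mathbf Q'x\|^4\le8/m^2$. Hölder's inequality then bounds the operator norm of $\mathrm E\,\mathbf QS\mathbf Q'$ by $cm^{-1}(\mathrm E\|S\|^2)^{1/2}$. This matrix has order $km$, so
$$\|\mathrm E\,\mathbf QS\mathbf Q'\|_F\le c\sqrt{k/m}\,(\mathrm E\|S\|^2)^{1/2}.\tag{A.4}$$

**Definition 4 (angles).** Let $I_2+T_\phi$ be the planar rotation by $\phi\in[-\pi,\pi]$, so that $\|T_\phi\|\le|\phi|$. Let $\nu(d\phi)=d\phi/\{2\pi(1-\cos\phi)\}$, with integrals taken as principal values at zero. Then $\int\phi^2d\nu<\infty$, and
$$\int T_\phi\,d\nu=-I_2,\qquad\int T_\phi^j\,d\nu=0\quad(j\ge2).\tag{A.5}$$
To see this, identify $T_\phi$ with $e^{i\phi}-1$. The first identity holds by symmetry. The second follows from $(e^{i\phi}-1)^jd\nu=-\pi^{-1}e^{i\phi}(e^{i\phi}-1)^{j-2}d\phi$.

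## B. LEMMAS AND PROOFS

**Lemma 1.** *Let $\Sigma\succeq M^{-1}I$ and $M^{-1}I\preceq\Gamma\preceq MI$, and suppose $\mathcal N(0,\Gamma)$ is invariant for $(B,\Sigma)$. Then $\|\tilde B^j\|\le c\rho^j$ for some $\rho=\rho(h,M)<1$. Moreover $(B,\Sigma)\in\mathcal C_M$, $\|\mathcal R\|\le c$ and $c^{-1}I\preceq\mathcal K\preceq cI$.*

*Proof.* The equation $\Gamma=\tilde B\Gamma\tilde B'+\iota\Sigma\iota'$ gives $\|\tilde B\|\le M$ and $\Sigma\preceq MI$. The invertible map $\mathbf X\mapsto(\xi_0,\varepsilon_1,\ldots,\varepsilon_\omega)$ is banded with bounded blocks, so $\mathcal K\succeq c^{-1}I$. Taking $\omega=h$ and a Schur complement gives
$$\Gamma-\tilde B^h\Gamma(\tilde B')^h=\operatorname{Var}(\xi_h\mid\xi_0)\succeq c^{-1}I.$$
Hence $\|\Gamma^{-1/2}\tilde B^h\Gamma^{1/2}\|^2\le1-1/c$, which yields the geometric decay. The bound on $\mathcal R=\sum_j\mathsf L^j\otimes\tilde B^j$ follows, and (A.1) bounds $\mathcal K$ from above. ∎

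We next use the partial auto-correlation parametrization of Morf, Vieira and Kailath (1978). Work under the stationary law of $(A,\Sigma_1)$ from Theorem 1. Let $\zeta=(X_{t-1},\ldots,X_{t-h+1})$, which is empty if $h=1$. Put $V=\operatorname{Var}(X_t\mid\zeta)$ and $V_b=\operatorname{Var}(X_{t-h}\mid\zeta)$, and define $F,G$ by
$$F\xi_{t-1}=\mathrm E(X_t\mid\zeta),\qquad G\xi_{t-1}=V_b^{-1/2}\{X_{t-h}-\mathrm E(X_{t-h}\mid\zeta)\}.$$
Both $V$ and $V_b$ are Schur complements in $\Gamma$, so their eigenvalues lie in $[1/M,M]$. Also $G\Gamma G'=I$, so $\|G\|\le\sqrt M$.

To a $p\times p$ matrix $C$ with $CC'\prec V$ we attach the model $(F+CG,\ V-CC')$. We call $C$ *admissible* if $V-CC'\succeq M^{-1}I$.

**Lemma 2.** *Each of these models leaves $\mathcal N(0,\Gamma)$ invariant, and the admissible ones belong to $\mathcal C_M$. The matrix $C_A=A_hV_b^{1/2}$ gives $(A,\Sigma_1)$.*

*Proof.* If $\xi_{t-1}\sim\mathcal N(0,\Gamma)$, then $CG\xi_{t-1}+\varepsilon_t$ is $\mathcal N(0,V)$ and independent of $\zeta$. So $\xi_t=(X_t,\zeta)$ has law $\mathcal N(0,\Gamma)$, and Lemma 1 applies to admissible $C$. Finally, $(A-C_AG)\xi_{t-1}$ is a function of $\zeta$ alone, so it equals $F\xi_{t-1}$. Comparing variances gives $V=C_AC_A'+\Sigma_1$. ∎

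The next lemma says that a covariance perturbation along a random plane is visible mainly through its mean. Its proof uses the truncated second moment method (see Ingster and Suslina, 2003).

**Lemma 3.** *Let $\mathbf Q=I_k\otimes Q$ and $E_Q=\mathcal W\mathbf QN_Q\mathbf Q'\mathcal W'$. Here $\mathcal W$ is fixed with $\|\mathcal W\|\le1$, and $N_Q$ is symmetric with $\|N_Q\|\le\tau\le M_1$. Suppose $I+E_Q\succeq M_1^{-1}I$, where $M_1\ge1$. Let $f_Q$ be the density of $\mathcal N(0,I+E_Q)$ with respect to $\mathcal N(0,I)$, and put $v_Q=v_{E_Q}$. There are $c_0,c>0$, depending only on $M_1$, such that $k\tau^2\le c_0m$ implies*
$$\|\mathrm E_Q(f_Q-1-v_Q)\|_{L^1(\mathcal N(0,I))}\le ck\tau^2/m.$$

*Proof.* Let $\tilde Q$ be an independent copy of $Q$. Put $\Xi=\mathbf Q'\mathcal W'\mathcal W\tilde{\mathbf Q}$ and $y=\tau^2\|\Xi\|_F^2$. Given $\tilde Q$, we have $\mathrm E\|\Xi\|_F^2\le4k/m$, and $\|\Xi\|_F$ is $\sqrt{2k}$-Lipschitz in $Q$. By (A.3), $m\|\Xi\|_F^2/k$ has an exponential tail with absolute constants. For small $c_0$, therefore,
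$$\mathrm E\,y^2e^y\le c(k\tau^2/m)^2.\tag{B.1}$$

The nonzero eigenvalues $\mu_i$ of $E_QE_{\tilde Q}$ are those of $N_Q\Xi N_{\tilde Q}\Xi'$, whose nuclear norm is at most $y$. Thus $\sum|\mu_i|\le y$. On the event $\mathcal G=\{\tau^2\|\Xi\|^2\le1/2\}$ we also have $|\mu_i|\le1/2$. On this event the symmetric matrix
$$(I+tE_Q)^{-1}+(I+tE_{\tilde Q})^{-1}-I=(I+tE_Q)^{-1}(I-t^2E_QE_{\tilde Q})(I+tE_{\tilde Q})^{-1}$$
is nonsingular for all $t\in[0,1]$, and hence positive definite. Gaussian integration gives $\int f_Qf_{\tilde Q}=e^a$, where $a=-\frac12\sum\log(1-\mu_i)$. Since $|a|\le y$ and $|a-\frac12\sum\mu_i|\le y^2/2$,
$$\int f_Qf_{\tilde Q}-1-\tfrac12\operatorname{tr}(E_QE_{\tilde Q})\le y^2e^y\quad\text{on }\mathcal G.\tag{B.2}$$
For all $Q,\tilde Q$ we also have
$$\int f_Q(1+v_{\tilde Q})=\int(1+v_Q)(1+v_{\tilde Q})=1+\tfrac12\operatorname{tr}(E_QE_{\tilde Q}).\tag{B.3}$$
If $\tau^2\le1/2$, then $\mathcal G$ always holds, and (B.1)–(B.3) give the claimed bound in $L^2$.

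Now let $\tau^2>1/2$, so that $k\le2c_0m$. For unit vectors $x,z$ and given $\tilde Q$, the variable $x'\Xi z$ is centered and 1-Lipschitz in $Q$. A union bound over $1/4$-nets gives $\mathrm P(\|\Xi\|>r)\le2\cdot9^{4k}e^{-mr^2/c}$. So there is $b=b(M_1)>0$ such that $\mathrm P(\mathcal G^c)\le2e^{-2bm}$ for all small $c_0$.

Put $\bar f_Q=\min(f_Q,e^{bm})$. The rank of $E_Q$ is at most $2k$. Under $\mathcal N(0,I+E_Q)$, therefore, $\log f_Q$ is dominated by $M_1\chi^2_{2k}/2+k\log M_1$. For small $c_0$ this gives $\int f_Q\mathbf 1\{f_Q>e^{bm}\}\le e^{-m/c}$. Since $\int f_Q(1+v_{\tilde Q})^2\le ck^2$, the Cauchy–Schwarz inequality yields
$$\int(f_Q-\bar f_Q)\le e^{-m/c},\qquad\Big|\int(f_Q-\bar f_Q)(1+v_{\tilde Q})\Big|\le cke^{-m/c}.$$
Expanding the square and using (B.3), we get
$$\|\mathrm E_Q(\bar f_Q-1-v_Q)\|_{L^2}^2\le\mathrm E\Big[\int\bar f_Q\bar f_{\tilde Q}-1-\tfrac12\operatorname{tr}(E_QE_{\tilde Q})\Big]+cke^{-m/c}.$$
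The bracket is at most $y^2e^y$ on $\mathcal G$, and at most $e^{bm}+ck$ elsewhere. The right side is thus at most $c(k\tau^2/m)^2+cke^{-m/c}$. Because $\tau^2>1/2$, the last term and the truncation error are absorbed in the claimed bound. ∎

Fix a test $\psi$, and let $u(C)$ be its expectation under the model attached to $C$. This function is smooth on $\{CC'\prec V\}$. Put $\gamma=\|\Gamma_0-\Gamma\|$ and $\beta=\omega+\gamma\sqrt{\omega p}$. The following maximum principle is the main step.

**Lemma 4.** *Let $C$ be admissible, with $u(CU)\le u(C)$ for every orthogonal $U$. For every orthogonal projection $P$, the derivative of $u$ at $C$ in direction $CP$ satisfies*
$$du(C)[CP]\ge-c\beta\|CP\|^2.$$

*Proof.* Write $P=OO'$, where $O$ is $p\times m$ with orthonormal columns. Let $s=\|CP\|\le\sqrt M$, and assume $s>0$. With $\tilde B,\mathcal R,\mathcal K$ evaluated at $C$, put
$$\mathsf a=\mathsf L\otimes\iota CO,\quad\mathsf b=I\otimes O'G,\quad\mathcal U=\mathcal R\mathsf a,\quad\mathcal V=\mathsf b\mathcal R,\quad\mathcal Z=\boldsymbol\Gamma+\mathbf J\mathcal R'.$$
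By Lemma 1, $\|\mathcal U\|\le cs$ and $\|\mathcal V\|+\|\mathcal Z\|\le c$. By Lemma 2 and (A.1), a change of $C$ that changes $\mathcal R$ by $\mathcal H$ changes $\mathcal K$ by
$$\mathcal S(\mathcal H)+\Pi\mathcal H\mathbf J\mathcal H'\Pi',\qquad\text{where }\mathcal S(\mathcal H)=\Pi(\mathcal H\mathcal Z+\mathcal Z'\mathcal H')\Pi'.\tag{B.4}$$
The derivative of $\mathcal R$ in direction $CP$ is $\mathcal U\mathcal V$, so $du(C)[CP]=\Lambda(\mathcal S(\mathcal U\mathcal V))$. Let $c_1$ be a large constant, chosen in Case 3.

*Case 1: $m\le c_1\omega s^2$.* The rank of $\mathcal U\mathcal V$ is at most $\omega m$. By (A.2), $|du(C)[CP]|\le cs\sqrt{\omega m}\le c\omega s^2$.

*Case 2: $m=1$.* The matrices $C(I-\eta P)$ are admissible for $0\le\eta\le2$. Along this path, $\dot{\mathcal R}=-\mathcal R\mathsf{ab}\mathcal R$ and $\ddot{\mathcal R}=2\mathcal R\mathsf{ab}\mathcal R\mathsf{ab}\mathcal R$. Hence $\|\dot{\mathcal K}\|_F\le cs\sqrt\omega$ and $\|\ddot{\mathcal K}\|_F\le cs^2\sqrt\omega$. By (A.2), the function $f(\eta)=u(C(I-\eta P))$ has $|f''|\le c\omega s^2$. Since $I-2P$ is orthogonal, $f(2)\le f(0)$. Taylor's formula gives $du(C)[CP]=-f'(0)\ge-c\omega s^2$.

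*Case 3: $m\ge2$ and $m>c_1\omega s^2$.* Rotate in a random plane by setting
$$C_{Q,\phi}=C(I+OQT_\phi Q'O').$$
The second factor is orthogonal, so $C_{Q,\phi}$ is admissible and $u(C_{Q,\phi})\le u(C)$. Put $\mathbf Q=I_{\omega+1}\otimes Q$, $\mathbf T=I_{\omega+1}\otimes T_\phi$ and
$$\Theta_Q=\mathbf Q'\mathsf b\mathcal R\mathsf a\mathbf Q=\sum_{j\ge1}\mathsf L^j\otimes Q'\Theta_jQ,\qquad\Theta_j=O'G\tilde B^{j-1}\iota CO.$$
Here $\|\Theta_j\|\le cs\rho^j$. The Neumann series, which are finite, give $\mathcal R_{Q,\phi}-\mathcal R=\mathcal U\mathbf Q\mathcal M\mathbf Q'\mathcal V$, where
$$\mathcal M=\mathbf T(I-\Theta_Q\mathbf T)^{-1}=\mathbf T+\mathbf T\mathbf Q'\mathsf b\mathcal R_{Q,\phi}\mathsf a\mathbf Q\mathbf T.$$
Lemma 1 applied to $C_{Q,\phi}$ yields
$$\|\mathcal M-\mathbf T\|\le c\phi^2,\qquad\|\mathcal M\|\le c|\phi|.\tag{B.5}$$

We first linearize in the covariance. Let $\mathcal F=\mathcal M\mathbf Q'\mathcal V\mathbf J\mathcal V'\mathbf Q\mathcal M'$, so that $\|\mathcal F\|\le c\gamma\phi^2$. By (B.4), the matrix $\mathcal K^{-1/2}(\mathcal K_{Q,\phi}-\mathcal K)\mathcal K^{-1/2}$ has the form in Lemma 3, with
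$$k=2(\omega+1),\qquad\mathcal W=\mathcal K^{-1/2}\Pi\,[\,\mathcal U/s,\ \mathcal Z'\mathcal V'\,],\qquad N_Q=\begin{pmatrix}s^2\mathcal F&s\mathcal M\\ s\mathcal M'&0\end{pmatrix}.$$
After rescaling by a constant, $\|\mathcal W\|\le1$ and $\tau=cs|\phi|$. Lemma 1 supplies $M_1$. Choose $c_1$ so large that $k\tau^2\le c_0m$ for all $\phi$. Lemma 3 and the inequality $u(C_{Q,\phi})\le u(C)$ then give
$$\Lambda(\mathrm E_Q\mathcal K_{Q,\phi}-\mathcal K)\le c\omega s^2\phi^2/m.\tag{B.6}$$

We next show that averaging over $\phi$ nearly cancels the feedback. Put $\mathcal E_Q=\int(\mathcal M-\mathbf T)\,d\nu$ and
$$\bar\Theta=\mathrm E\Theta_Q=\sum_j\frac{\operatorname{tr}\Theta_j}{m}\,\mathsf L^j\otimes I_2,\qquad d_Q=\|\Theta_Q-\bar\Theta\|.$$
Each entry of $Q'\Theta_jQ$ is $2\|\Theta_j\|$-Lipschitz in $Q$. By (A.3) and summation over $j$, $(\mathrm Ed_Q^2)^{1/2}\le cs/\sqrt m$.

The matrix $\bar\Theta$ is nilpotent and commutes with $\mathbf T$. Hence
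$$\bar{\mathcal M}=\mathbf T(I-\bar\Theta\mathbf T)^{-1}=\sum_{j\ge0}\bar\Theta^j\mathbf T^{j+1}$$
satisfies $\int(\bar{\mathcal M}-\mathbf T)\,d\nu=0$ by (A.5). For $\phi\ne0$ we have $\bar{\mathcal M}^{-1}=\mathcal M^{-1}+\Theta_Q-\bar\Theta$. If $d_Q$ is below a small constant, (B.5) thus gives
$$\|\mathcal M-\bar{\mathcal M}\|\le2d_Q\|\mathcal M\|^2\le cd_Q\phi^2,$$
and so $\|\mathcal E_Q\|\le cd_Q$. Otherwise the bound $\|\mathcal E_Q\|\le cd_Q$ follows directly from (B.5). Therefore $(\mathrm E\|\mathcal E_Q\|^2)^{1/2}\le cs/\sqrt m$.

Finally, (A.5), (B.4) and $\mathrm EQQ'=2I/m$ give
$$\frac m2\int(\mathrm E_Q\mathcal K_{Q,\phi}-\mathcal K)\,d\nu=-\mathcal S(\mathcal U\mathcal V)+\underbrace{\frac m2\mathcal S\big(\mathcal U\,\mathrm E[\mathbf Q\mathcal E_Q\mathbf Q']\,\mathcal V\big)}_{\text{term 1}}+\underbrace{\frac m2\Pi\mathcal U\,\mathrm E\Big[\mathbf Q\Big(\int\mathcal F\,d\nu\Big)\mathbf Q'\Big]\mathcal U'\Pi'}_{\text{term 2}}.$$

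- For term 1, (A.4) bounds the Frobenius norm by $cms\sqrt{\omega/m}\cdot s/\sqrt m=cs^2\sqrt\omega$.
- For term 2, (A.4) bounds it by $cs^2\gamma\sqrt{\omega m}$.
- By (B.6), $\Lambda$ of the left side is at most $c\omega s^2$.

Applying $\Lambda$ and using (A.2) gives $-du(C)[CP]\le c\beta s^2$. ∎

**Lemma 5.** *(a) Let $(B,\Sigma^*)\in\mathcal C_M$. For a fixed $p\times hp$ matrix $\Delta$, put $q=\operatorname{tr}\{\Delta\Gamma(B,\Sigma^*)\Delta'\}$ and*
$$\Upsilon=\omega^{-1}\sum_{t=1}^\omega(\|\varepsilon_t+\Delta\xi_{t-1}\|^2-\|\varepsilon_t\|^2).$$
*Then $|\mathrm E\Upsilon-q|\le cq/\omega$ and $\operatorname{Var}\Upsilon\le cq(1+\|\Delta\|^2)/\omega$. In particular,*
$$|\mathrm ER-\operatorname{tr}\Sigma^*-\kappa^2|\le c\kappa^2/\omega,\qquad\operatorname{Var}R\le cp/\omega.$$

*(b) In Theorem 1, let $d=\operatorname{tr}(\Sigma_1-\Sigma_0)$. Suppose $\omega\to\infty$, $\omega d^2/p\to\infty$, and the right side of (4.1) tends to zero. Then $\pi\{\kappa^2(B,\Sigma_0)\le(1-\eta)d\}\to0$ for each $\eta\in(0,1)$.*

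*Proof.* (a) We have $\|\Delta\|_F^2\le Mq$, and $\|\operatorname{Var}\xi_t-\Gamma(B,\Sigma^*)\|\le c\rho^{2t}$ by Lemma 1. This gives the bound on the mean. The cross terms in $\Upsilon$ are martingale differences, and contribute variance at most $cq/\omega$. The remaining part is a Gaussian quadratic form with variance at most $c\|\Delta'\Delta\|_F^2/\omega$. For $R$, take $\Delta=B-A$, for which $\|\Delta\|\le c$ and $q\le cp$.

(b) Consider the event $\{R<\operatorname{tr}\Sigma_0+(1-\eta/2)d\}$. By (a) and Chebyshev's inequality, its probability tends to zero under $\mathrm P_{A,\Sigma_1}$, and hence under the mixture. Under $\mathrm P_{B,\Sigma_0}$ it tends to one, uniformly over $\kappa^2\le(1-\eta)d$. ∎

## C. PROOF OF THEOREMS

### Proof of Theorem 1

Put $D=\Sigma_1-\Sigma_0$ and $C_t=(C_AC_A'+tD)^{1/2}$ for $0\le t\le1$. For orthogonal $U$, the matrix $C_tU$ is admissible and has error covariance $\Sigma_1-tD$. Fix a test and define
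$$g(t)=\max_Uu(C_tU).$$
The polar decomposition of $C_A$ gives $g(0)\ge\mathrm E_{A,\Sigma_1}\psi$.

On $(0,1]$, the range of $C_t$ is constant and contains that of $D$, so $C_t$ is smooth there. Thus $g$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$. Let $t\in(0,1)$ be a point of differentiability, let $U$ attain the maximum, and put $C=C_tU$. The function $r\mapsto g(r)-u(C_rU)$ has a minimum at $t$, so $g'(t)=du(C)[\dot C_tU]$.

With $\dagger$ denoting the pseudoinverse, split $C_t^\dagger\dot C_t=K+\Omega$ into its symmetric and skew parts. Then $\dot C_tU=CU'(K+\Omega)U$. The skew part is tangent to the orbit on which $C$ maximizes $u$, so it contributes zero to $g'(t)$.

Differentiating $C_t^2$ gives $2C_tKC_t=D$, and hence $K=C_t^\dagger DC_t^\dagger/2\succeq0$. Let $a=s_{\min}(C_A)$. Since $C_t^2\succeq tD$ and $C_t^2\succeq a^2I$,
$$2\|K\|/\delta\le1/\max(t\delta,a^2).$$
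Write $U'KU=\int_0^{\|K\|}P_\lambda\,d\lambda$, where $P_\lambda$ projects on the eigenspaces with eigenvalue above $\lambda$. Since $\lambda CP_\lambda C'\preceq C_tKC_t=D/2$,
$$\|CP_\lambda\|^2\le\min\{\|C_A\|^2+t\delta,\ \delta/(2\lambda)\}.$$
Integrating Lemma 4 over $\lambda$ gives
$$-g'(t)\le c\beta\delta\Big\{1+\log\Big(1+\frac{\|C_A\|^2}{\max(t\delta,a^2)}\Big)\Big\}\le c\beta\delta\{\ell(\delta)+\log(1/t)\}.$$
The last step uses $\max(t\delta,a^2)\ge t(\delta+a^2)/2$. It also uses that the singular values of $C_A$ and $A_h$ agree within a factor $\sqrt M$. Integrating over $t$, we obtain
$$\mathrm E_{A,\Sigma_1}\psi\le\max_{B\in\mathcal I}\mathrm E_{B,\Sigma_0}\psi+c\beta\delta\ell(\delta),\qquad\mathcal I=\{F+C_1UG:U\text{ orthogonal}\}.$$

This holds for every test. By the Hahn–Banach theorem in $L^1$, the total variation distance from $\mathrm P_{A,\Sigma_1}$ to the convex hull of $\{\mathrm P_{B,\Sigma_0}:B\in\mathcal I\}$ equals
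$$\sup_\psi\Big(\mathrm E_{A,\Sigma_1}\psi-\max_{B\in\mathcal I}\mathrm E_{B,\Sigma_0}\psi\Big).$$
Some finite mixture therefore satisfies (4.1) after doubling $c$. Lemma 2 gives the stated properties of its support. ∎

### Proof of Theorem 2

(a) Under $(A,\Sigma^*)$, the statistic $R_H$ has mean $\operatorname{tr}(H\Sigma)-\|H\|_F^2$. Under $(A,\Sigma)$ its mean is $\operatorname{tr}(H\Sigma)$. In both cases its variance is at most $2M^2\|H\|_F^2/\omega$.

Anderson's (1955) inequality states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Under $(B,\Sigma)$, and given the past, $Y_t'HY_t$ is therefore stochastically at least $\varepsilon_t'H\varepsilon_t$. Replacing the summands from last to first shows that $R_H$ is stochastically smallest at $B=A$. Chebyshev's inequality bounds both errors by $8M^2/(\omega\|H\|_F^2)$.

(b) Let $\Gamma=\Gamma(B,\Sigma^*)$. Given $\xi_t$, the law of $\xi_{t+n}$ is $\mathcal N(\tilde B^n\xi_t,\ \Gamma-\tilde B^n\Gamma(\tilde B')^n)$. For $n\ge h$, Lemma 1 and Pinsker's inequality bound its expected total variation distance from $\mathcal N(0,\Gamma)$ by $c\sqrt p\rho^n$. Apply this at $t=0$ and $t=2n$. At a cost of $\alpha/2$ in probability, we may then treat $S_1$ and $S_2$ as independent stationary copies.

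Their mean is $\mu=(B-A)\Gamma$, and $\|\mu\|_F^2\ge\kappa^2/M$. For any matrix $Z$, the variable $\operatorname{tr}(Z'S_1)$ is a quadratic form in a standard normal vector. By Lemma 1, the matrix of this form has Frobenius norm at most $c\|Z\|_F/\sqrt n$. So the covariance of $\operatorname{vec}S_1\in\mathbb R^{hp^2}$ is at most $cI/n$, and
$$\mathrm EW=\|\mu\|_F^2,\qquad\operatorname{Var}W\le c(p^2/n^2+\|\mu\|_F^2/n).$$
Chebyshev's inequality gives the claim, on choosing first $b_\alpha$ and then $c_\alpha$ large. ∎

### Proof of Corollary 1

Sufficiency is Theorem 2(a). For necessity, let $H=(\Sigma-\Sigma^*)_+$, and pass to a subsequence on which $\omega\|H\|_F^2$ is bounded. Put $\Sigma_1=\Sigma^*+H$. Then $\Sigma_1\succeq\Sigma$ and $\|\Sigma_1-\Sigma\|\le\delta\to0$. Lemma 1 gives $\|\Gamma(A,\Sigma_1)-\Gamma_0\|\le c\delta$, so eventually $(A,\Sigma_1)\in\mathcal C_M$.

If $\sup_B\mathrm E_{B,\Sigma}\psi\to0$, then Theorem 1 gives $\mathrm E_{A,\Sigma_1}\psi\to0$. The Kullback–Leibler divergence of $\mathrm P_{A,\Sigma^*}$ from $\mathrm P_{A,\Sigma_1}$ is at most $c\omega\|H\|_F^2$, which is bounded. Hence $\mathrm E_{A,\Sigma^*}\psi\to0$ as well. ∎

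### Proof of Corollary 2

A certifying test separates $(A,(1\pm\delta)\Sigma)$ from $(A,\Sigma)$. Their divergence is at most $c\omega p\delta^2$, so $\omega_\pm\ge1/(cp\delta^2)$. Theorem 2(a) gives the upper bound on $\omega_-$.

For the rise, apply Theorem 1 with $\Sigma_0=\Sigma$ and $\Sigma_1=(1+\delta)\Sigma$, and put $x=\ell(\delta)\delta\omega_+$. Then
$$\tfrac12\le c\Big(x+\sqrt{x\,p\delta^3\ell(\delta)}\Big)\le c(x+\sqrt x),$$
so $x\ge1/c$.

For the upper bound on $\omega_+$, take $\alpha=1/8$ and use the test
$$\mathbf 1\{R\ge(1+\delta/2)\operatorname{tr}\Sigma,\ W\le b_\alpha p/\omega\}.$$
Let $\omega$ be a large multiple of $1/(p\delta^2)+1/\delta$. Theorem 2(b) applies, because $1/\delta\ge p^{1/3}$.

- Under the rise, each condition fails with probability at most $1/8$, by Lemma 5(a) and Theorem 2(b).
- Under $(B,\Sigma)$ with $\kappa^2\ge c_\alpha p/\omega$, the second condition holds with probability at most $1/8$.
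- For the remaining $B$, Lemma 5(a) gives $\mathrm ER\le(1+\delta/4)\operatorname{tr}\Sigma$, and the first condition holds with probability at most $1/8$. ∎

### Proof of Theorem 3

(a) Condition on the estimates and apply Lemma 5(a) with $\Delta=B-\hat A$. Since $\|\Delta\|^2\le Mq$ and $\omega\to\infty$, we have $\Upsilon=q+o_p(q+1)$. By Assumption 3,
$$\hat T=(1+o_p(1))\Big\{Z+\frac{\Upsilon}{\sigma^2}\sqrt{\frac\omega{2p}}+o_p(1)\Big\},$$
where $Z$ is a standardized $\chi^2_{p\omega}$ variable. Moreover,
$$|\sqrt q-\kappa|\le\sqrt M\|\hat A-A\|_F=o_p((p/\omega)^{1/4}),$$
and $p/\omega\to\infty$. The middle term in the braces is therefore $o_p(1)$ if $B=A$. It is at least $\theta-o_p(1)$ along any sequence in $\mathcal B_\theta$. The central limit theorem for $Z$ gives (a).

(b) Fix $\theta_1>\theta$. Put $\delta=\theta_1\sqrt{2/(p\omega)}$, $\Sigma_0=\sigma^2I$ and $\Sigma_1=(1+\delta)\sigma^2I$. Eventually $\delta\ge1/p$, so $\ell(\delta)\delta\omega\to0$. Choose a longer window $\omega_1$ with $\omega_1/\omega\to\infty$ and $\ell(\delta)\delta\omega_1\to0$, and let $\pi$ be given by Theorem 1 for this window. Since $\|\Gamma_0-\Gamma\|\sqrt{\omega_1p}=O(\sqrt{\omega_1/\omega})$, the bound (4.1) tends to zero.

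Here $d=\theta_1\sigma^2\sqrt{2p/\omega}$, so $\omega_1d^2/p\to\infty$. Lemma 5(b) gives $\pi(\mathcal B_\theta)\to1$. A test on the short window is also a test on the long one. Hence
$$\inf_{B\in\mathcal B_\theta}\mathrm E_{B,\Sigma_0}\psi\le\int\mathrm E_{B,\Sigma_0}\psi\,\pi(dB)+o(1)\le\mathrm E_{A,\Sigma_1}\psi+o(1).$$
By the Neyman–Pearson lemma, the most powerful test of $(A,\Sigma_0)$ against $(A,\Sigma_1)$ rejects for large $R$. Under both laws, $R$ is a scaled $\chi^2_{p\omega}$ variable. Since $\delta\sqrt{p\omega/2}=\theta_1$, we get $\limsup\mathrm E_{A,\Sigma_1}\psi\le\Phi(\theta_1-z_\alpha)$. Letting $\theta_1\downarrow\theta$ proves (b). ∎

### Proof of Corollary 3

The hypotheses allow a window $\omega_1\ge\omega$ with $\omega_1\to\infty$, $\ell(\delta)\delta\omega_1\to0$ and $\omega_1p\delta^2\to\infty$. Apply Theorem 1 on this window, with $\Sigma_1=\sigma^2I$ and $\Sigma_0=\Sigma^*$. Now $\Gamma=\Gamma_0$, so (4.1) tends to zero, and
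$$\int\mathrm E_{B,\Sigma^*}\psi\,\pi(dB)\le\mathrm E_{A,\sigma^2I}\psi+o(1).$$
By Lemma 5(b), $\kappa^2\ge p\delta\sigma^2/2$ with $\pi$-probability tending to one. Some $B$ in this set therefore satisfies the claim. ∎
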